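# Paying the Quadratic Cost Once: Replicable Estimation from One Bit per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicability raises the sample complexity of estimating a distribution on $k$ symbols from order $k$ to order $k^2$. So does compressing each sample to one bit, and so does local differential privacy. We determine the cost of imposing replicability together with either restriction. For every fixed number $R$ of rounds of interaction, $\rho$-replicable estimation to expected total-variation error $\alpha$ from one-bit messages takes

$$\widetilde\Theta\left(\frac{k^2}{\alpha^2}\left[\frac1{\rho^2}+\Big(\frac{k}{\rho^2}\Big)^{1/R}\right]\right)$$

samples. Without interaction the two overheads multiply, giving $k^3$. With interaction $k^{2+o(1)}$ messages suffice, nearly matching the lower bound for replicable estimators that see the raw data. We obtain the corresponding tradeoff for longer messages and for local privacy. The same methods show that replicable tomography of a $d$-dimensional quantum state costs $\Theta(d^4)$ copies with collective measurements, $d^{4+o(1)}$ with adaptive single-copy measurements, and $\widetilde\Theta(d^5)$ with nonadaptive ones. The upper bounds come from a nested random partition in which the cell of an unknown point can be found with few precise measurements. The lower bounds follow the posterior mass of that cell from round to round.

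## 1 Introduction

Consider two agencies that survey the same population and want to publish the same histogram, digit for digit. They may agree on a random seed, but they interview different people. Following Impagliazzo et al. (2022), a procedure is $\rho$-replicable if, for every population $p$, two runs that share only the seed satisfy

$$\Pr\{\hat p=\hat p'\}\ge1-\rho. \tag{1}$$

For a distribution $p$ on $[k]$ we also require

$$\mathbb E\, d_{\rm TV}(\hat p,p)\le\alpha. \tag{2}$$

Accuracy alone costs $\Theta(k/\alpha^2)$ samples. Bun et al. (2023) achieved both properties with $O(k^2\log(1/\rho)/(\alpha^2\rho^2))$ samples. Dewasurendra (2026) proved that $\Omega(k^2/(\alpha^2\rho^2))$ are necessary.

Histograms are often collected under a second restriction: each user sends a short or privatized message in place of her sample. One-bit messages raise the cost of (2) to $\Theta(k^2/\alpha^2)$, as does local privacy at a constant level. Letting later questions depend on earlier answers does not improve this rate (Acharya et al., 2022a).

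Each requirement therefore costs a factor $k$. The obvious way to meet both is to estimate $p$ very precisely from the messages and then round it replicably. This uses order $k^3$ samples. We show that $k^3$ is optimal without interaction, and that interaction removes almost all of the extra factor.

We describe the restriction by two numbers:

$$(w,\kappa)=\begin{cases}(2^b,\ 1)&\text{for $b$-bit messages},\\ (e^\varepsilon,\ 1-e^{-\varepsilon})&\text{for $\varepsilon$-local differential privacy.}\end{cases}$$

Let $m_R^*$ be the least number of users in an $R$-round protocol satisfying (1) and (2), where each user speaks once. Put

$$\Psi_R=\frac{k^2}{\alpha^2\kappa^2}\left[\frac1{\rho^2}+\frac1w\Big(\frac k{\rho^2}\Big)^{1/R}\right],\qquad L=\log\frac{k}{\alpha\rho\kappa}.$$

**Theorem 1 (Main result).** *For suitable universal constants $c,C,\alpha_0,\rho_0,k_0>0$, let $k\ge k_0$, $\alpha\le\alpha_0$, $\rho\le\rho_0$, $w\le k$ and $1\le R\le\log k$. Under either restriction,*

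$$c^RL^{-3}\,\Psi_R\ \le\ m_R^*\ \le\ (CL)^{2R+3}\,\Psi_R. \tag{3}$$

*With any number of rounds, at least $ck^2/(\alpha^2\kappa^2\rho^2)$ users are necessary.*

At constant $\alpha$ and $\rho$, the one-bit rate is $\widetilde\Theta(k^{2+1/R})$ for each fixed $R$. Every additional round gives a polynomial saving. If $\alpha,\rho,\kappa$ are at least inverse polynomial in $k$, taking $R=\lceil\sqrt{\log k/\log L}\rceil$ gives

$$\frac{k^{2+o(1)}}{\alpha^2\kappa^2\rho^2}.$$

So a replicable estimator loses almost nothing by receiving one bit per sample. Equally, at constant $\rho$ and $\varepsilon\le1$, a locally private estimator loses almost nothing by being replicable.

The quantum version of the problem is state tomography, with trace distance in (2). The restriction is now that copies of the state are measured one at a time.

**Theorem 2 (Tomography).** *Let $d$ be sufficiently large, $\alpha\le\alpha_0$, $\rho\le\rho_0$ and $L=\log(d/(\alpha\rho))$. Consider $\rho$-replicable estimation of a $d$-dimensional state to expected trace distance $\alpha$.*

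1. *With collective measurements, $\Theta(d^4/(\alpha^2\rho^2))$ copies are necessary and sufficient.*
2. *With $R\le\log d$ rounds of single-copy measurements, $(CL)^{2R+3}d^4\alpha^{-2}[\rho^{-2}+(d/\rho^2)^{1/R}]$ copies suffice.*
3. *With one round of single-copy measurements, $cd^5/(\alpha^2\rho^2L^3)$ copies are necessary.*

The table compares the rates at constant $\alpha,\rho$, with logarithms suppressed. "Restricted" means one bit per sample or one copy per measurement. Bold entries are proved here.

| Task | Unrestricted | Restricted, adaptive | Restricted, one round |
|---|---|---|---|
| Distribution | $k$ | $k^2$ | $k^2$ |
| Distribution, replicably | $k^2$ | $\boldsymbol{k^{2+o(1)}}$ | $\boldsymbol{k^3}$ |
| Quantum state | $d^2$ | $d^3$ | $d^3$ |
| Quantum state, replicably | $\boldsymbol{d^4}$ | $\boldsymbol{d^{4+o(1)}}$ | $\boldsymbol{d^5}$ |

In ordinary tomography, entanglement changes the exponent and adaptivity does not. Replicability reverses their roles.

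The upper bound also extends to means. Local privacy alone requires $\Omega(D/(\alpha^2\varepsilon^2))$ users for Euclidean error $\alpha$ in the following problem (Duchi et al., 2018).

**Theorem 3 (Means).** *Let $\varepsilon\le1$, $\alpha,\rho,\beta\in(0,1/2)$, $1\le R\le\log D$ and $L=\log(D/(\alpha\rho\varepsilon\beta))$. There is a $\rho$-replicable, $\varepsilon$-locally private, $R$-round, one-bit protocol with*

$$(CL)^{CR}\,\frac{D}{\alpha^2\varepsilon^2}\left[\frac1{\rho^2}+\Big(\frac D{\rho^2}\Big)^{1/R}\right]$$

*users that estimates the mean of any distribution on the Euclidean unit ball of $\mathbb R^D$ to $\ell_\infty$ error $\alpha/\sqrt D$, with probability at least $1-\beta$. In particular, it answers any $D$ fixed statistical queries to tolerance $\alpha$.*

**Why earlier methods fall short.** The partition argument of Dewasurendra (2026) depends on the best-observed direction in parameter space. A one-bit protocol can observe one chosen direction as well as the raw data can, so that argument gives only $k^2$. Lower bounds for restricted estimation control the total Fisher information over all directions (Barnes et al., 2020). That total obeys the same bound with and without interaction, so it cannot distinguish $R$ rounds from $R+1$. Algorithms that first estimate and then round pay for high precision in every direction.

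**Our approach.** For the upper bound, the seed defines a countable set of candidate outputs, each with a score that is affine in the unknown parameter. Both runs try to find the candidate of highest score. Candidates are assembled along a tree of coordinate blocks, with weaker random perturbations at higher levels. As a result, the overall winner is nearly a winner in every block. Each round reduces the blocks at one level to lists of logarithmic length. The next round measures only differences between listed candidates, and one message serves all blocks at once.

For the lower bound, we replace the messages by Gaussian linear measurements and consider the surprisal of the canonical output, which starts at order $k$. A round with about $Bk^2$ one-bit messages can measure a few directions very well. In the remaining directions it improves the precision by a factor of about $B$. The few directions carry little information, and hypercontractivity shows that the rest divide the surprisal by $O(B)$. After $R$ rounds the output must be nearly determined, which forces $B^R\gtrsim k$.

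## 2 Related work

The closest result is that of Dewasurendra (2026), whose lower bound is the case $\kappa=1$ of the last sentence of Theorem 1. We use two ideas from that paper. Expected accuracy forces most canonical cells to be exponentially small, and thickening such cells turns Gaussian isoperimetry into disagreement. Lemma 6 is a version of the thickening argument, which we apply to a posterior distribution in the last round.

Hopkins et al. (2024) connected replicable mean estimation with low-surface-area partitions such as those of Kindler et al. (2008). They also used adaptive sampling for the $N$-coin problem. There a sample reveals one coordinate, and their bounds remain quadratic in $N$. Our protocols choose dense linear questions. Banihashem et al. (2026) answer $D$ statistical queries replicably with nearly linearly many raw samples. Theorem 3 nearly recovers this dependence from one private bit per sample.

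For estimation under privacy and communication restrictions, see Duchi et al. (2018), Ye and Barg (2018), Barnes et al. (2020) and Acharya et al. (2022a). Interaction is known to help for pointer-chasing problems (Joseph et al., 2020) and for sparse estimation (Acharya et al., 2022b). Theorem 1 gives a round hierarchy for unstructured histograms.

The ordinary tomography rates are due to O'Donnell and Wright (2016), Haah et al. (2017), Kueng et al. (2017) and Chen et al. (2023). Keskin et al. (2026) treat limited entanglement. We know of no earlier tight rates for replicable tomography, or for replicable estimation from restricted messages.

Several of our tools have precedents. The depth-one case of our partition is the Poisson representation of Li and El Gamal (2018). Liu et al. (2024) observed that a softened choice among its points keeps the output law exact. Nesting Poisson processes at different temperatures resembles the cascades of Ruelle (1987). Measuring differences between surviving candidates is standard in linear bandits (Fiez et al., 2019). Lemma 7 runs the martingale proof of hypercontractivity (Neveu, 1976) along stochastic localization (Eldan, 2013). Lemma 8 adapts the rejection sampler of Kasiviswanathan et al. (2011).

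## 3 Preliminaries

A protocol has a server and $m$ users holding independent samples. In each round the server selects unused users and assigns each a channel $W(y\mid x)$ with a finite output set. Its choices may depend on the seed, its own coins and earlier rounds. A $b$-bit channel has at most $2^b$ outputs. An $\varepsilon$-locally private channel satisfies $W(y\mid x)\le e^\varepsilon W(y\mid x')$ for all $x,x',y$. In single-copy tomography, a channel is a finite-outcome POVM. Samples, channel noise and server coins are independent between the two runs in (1). Seed length and computation are unrestricted.

We write $|\cdot|$ for the Euclidean norm, $\Phi$ for the normal cdf, and $c,C$ for positive universal constants that may change between occurrences.

A probability measure $\mu$ on $\mathbb R^D$ is *$\lambda$-strongly log-concave* if its density is $e^{-\lambda|\theta|^2/2-V(\theta)}$, where $V$ is convex and may be infinite. Such a measure is a $\lambda^{-1/2}$-Lipschitz image of the standard Gaussian (Caffarelli, 2000). Gaussian concentration and isoperimetry (Borell, 1975) therefore give

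$$\mathbb E_\mu e^{\langle x,\theta-\mathbb E\theta\rangle}\le e^{|x|^2/(2\lambda)},\qquad \mu(E_r)\ge\Phi\big(\Phi^{-1}(\mu(E))+r\sqrt\lambda\big), \tag{4}$$

where $E_r$ is the open $r$-neighborhood of $E$. In particular, $\operatorname{Cov}(\mu)\preceq I/\lambda$.

## 4 A searchable partition

Let $\theta\in\mathbb R^D$ be unknown. Take a tree with the coordinates at level $0$ and the root at level $R$, in which a level-$\ell$ node has at most $B_\ell$ children. We identify a node $v$ with the coordinates below it and write $\theta_v$ for the restriction of $\theta$. Fix an integer $K\ge2$, and put

$$t_\ell=K^{1-\ell},\qquad M=\lceil e^{15}K\rceil.$$

**Candidates.** The seed assigns a countable set $\mathcal C_v$ of candidates to each internal node. A candidate is a pair $c=(\omega,\tau)$, where $\omega$ is called its mark and $\tau>0$. It has a vector $z(c)\in\mathbb R^v$ and an offset $o(c)\in\mathbb R$. The sets at each level are independent given the lower levels.

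- At level $1$, $\mathcal C_v$ is a Poisson process on $\mathbb R^v\times(0,\infty)$ whose intensity is standard Gaussian measure times Lebesgue measure. Set $z(c)=\omega$ and $o(c)=-\log\tau$.
- At level $\ell\ge2$, a mark is a tuple $\omega=(c_u)_u$ containing one candidate from each child $u$. The set $\mathcal C_v$ is a Poisson process whose intensity is counting measure on tuples times Lebesgue measure. Let $z(c)$ concatenate the vectors $z(c_u)$, and set $o(c)=\sum_uo(c_u)-t_\ell\log\tau$.

The *score* and the *gap* of a level-$\ell$ candidate are

$$S(c)=\langle z(c),\theta_v\rangle+o(c),\qquad g(c)=\frac{\max_{\mathcal C_v}S-S(c)}{t_\ell}.$$

Let $c^*$ be the root candidate of highest score, and let $z^*=z(c^*)$. This vector depends only on $\theta$ and the seed.

**Search.** Round $\ell$ computes estimated scores $\hat S$ and a list $\mathcal L_v$ at every level-$\ell$ node.

- Round $1$ obtains an estimate $\hat\theta$. Every level-$1$ candidate is *eligible*, and $\hat S(c)=\langle z(c),\hat\theta_v\rangle+o(c)$.
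- Round $\ell\ge2$ fixes a reference $c_u^0\in\mathcal L_u$ at each level-$(\ell-1)$ node $u$. For each $c\in\mathcal L_u$ it poses the *query* $z(c)-z(c_u^0)$ and receives an answer
$$y(c)=\langle z(c)-z(c_u^0),\theta_u\rangle+e(c),$$
where $e(c)$ is an estimation error. A level-$\ell$ candidate is eligible if all its components $c_u$ are listed. Its estimated score is $\hat S(c)=\sum_uy(c_u)+o(c)$.

The list $\mathcal L_v$ consists of the eligible candidates whose estimated score is within $4t_\ell$ of the largest. The search aborts if a list has more than $M$ members. Otherwise it returns the vector $\hat z$ of the root candidate maximizing $\hat S$.

We measure the error at a level-$\ell$ node by

$$\nu_v^2=|\hat\theta_v-\theta_v|^2\quad(\ell=1),\qquad \nu_v^2=t_\ell^{-2}\sum_{u\text{ child of }v}\ \max_{c\in\mathcal L_u}e(c)^2\quad(\ell\ge2).$$

Put $\rho_\ell=1$ for $\ell<R$, and $\rho_R=\rho$.

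**Proposition 4 (Finding the winner).** *Fix $\theta$ and $\zeta\ge e^{-K}$. For each internal node let $\mathcal T_v\subseteq\mathbb R^v$ have standard Gaussian measure at least $1-\zeta$. Call a query at $u$ tame if it lies in $\mathcal T_u-\mathcal T_u$. Suppose each round is answered using fresh data and coins. Suppose also that in round $1$, and in each later round $\ell$ whose queries are tame, with conditional probability at least $1-\zeta$ all nodes at that level satisfy*

$$\nu_v^2\le\frac{\rho_\ell^2}{100K}. \tag{5}$$

*Then, with $\beta_0=CDRK\zeta$ and with an abort counted as a failure,*

$$\Pr\{\hat z-\theta\notin\mathcal T_{\rm root}\}\le\beta_0,\qquad\Pr\{\hat z\ne z^*\}\le\beta_0+\rho/4.$$

The search does not need to know the sets $\mathcal T_v$. Appendix A gives the proof, which rests on two facts. First, a parent uses a child candidate of gap $g$ with probability at most $e^{-Kg}$, while only about $e^g$ candidates have a smaller gap. Short lists therefore contain the components of the winner. Second, the marks at a node follow a product law, so errors from different children add in squares.

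**Comparison with blockwise rounding.** Rounding each block separately would create a chance of disagreement in every block. Here the two runs may hold different lists throughout, provided both contain the winner's components. Only the root makes a choice on which they must agree.

## 5 A round-elimination principle

A *Gaussian protocol* chooses in round $\ell$ a matrix $A_\ell$ with $D$ columns, based on its coins and earlier observations. It then observes $A_\ell\theta$ plus standard Gaussian noise. Its cost is

$$T=\mathbb E\sum_\ell\|A_\ell\|_F^2.$$

Let $\theta\sim\mu$, and let $f$ map $\mathbb R^D$ to a finite set. The level sets of $f$ are its *cells*. We call $f$ *$H$-fine* if the cells of mass at most $e^{-H}$ have total mass at least $3/4$.

**Proposition 5 (Cost of locating a cell).** *There are universal $c,\delta_0>0$ with the following property. Let $\mu$ be $1$-strongly log-concave, let $f$ be $H$-fine with $H\ge100$, and let $\delta\le\delta_0$. Suppose $X=(H/\delta^2)^{1/R}$ exceeds $\delta^{-2}$. Then every $R$-round Gaussian protocol that outputs $f(\theta)$ with probability at least $1-\delta$ has*

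$$T\ge c^R\,\frac{HX}{\log X}.$$

The three lemmas of this section are proved in Appendix B.

### 5.1 Small cells are hard to locate

**Lemma 6 (Small cells force errors).** *Let $\mu$ be $\lambda$-strongly log-concave. Let $\hat y$ be drawn from a kernel $h(\cdot\mid\theta)$ satisfying*

$$d_{\rm TV}\big(h(\cdot\mid\theta),h(\cdot\mid\theta')\big)\le\sqrt\Lambda\,|\theta-\theta'|$$

*on the support of $\mu$. If the cells of mass at most $e^{-H}$ have total mass $\eta$, where $H\ge2$, then*

$$\Pr\{\hat y\ne f(\theta)\}\ge c_0\,\eta\min\{1,\sqrt{H\lambda/\Lambda}\}$$

*for a universal $c_0>0$.*

**Lemma 7 (Small cells stay small).** *Let $\mu$ be $\lambda$-strongly log-concave, and let $Y$ be $\sqrt\Lambda\,\theta$ plus standard Gaussian noise. For every set $E$ of positive measure,*

$$\mathbb E\big[\mu(E\mid Y)\ \big|\ \theta\in E\big]\le\mu(E)^{\lambda/(\lambda+2\Lambda)}.$$

### 5.2 Proof of Proposition 5

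Fix a universal $c_1<\min\{1/2400,c_0^2/8\}$, and take $\delta_0<\min\{\sqrt{c_1},c_0/2\}$. Put

$$B=c_1X\ge1,\qquad H_\ell=H/(12B)^\ell.$$

Since $X>\delta^{-2}$, we have $X^{R-1}<H$. Hence $H_{R-1}\ge200^{R-1}\ge100R$ when $R\ge2$. The bound $H_{R-1}\ge100R$ also holds when $R=1$. Suppose for a contradiction that

$$T\log(1+B)\le\frac{HB}{100R\,12^R}. \tag{6}$$

By the singular value decomposition, round $\ell$ observes $\theta$ along orthonormal directions, with gains $a_i$ and unit noise. Call a direction *heavy* if $a_i^2>B^\ell$. We strengthen the round by splitting it into two steps. The first reveals the heavy observations. The second reveals $B^{\ell/2}\theta$ plus standard Gaussian noise. The remaining original observations can be generated from the second step by scaling and adding noise.

Include all of the protocol's coins in the transcript from the start. After $\ell$ strengthened rounds the posterior is $B^\ell$-strongly log-concave, and a heavy step preserves this property. Let $\pi$ denote the current posterior mass of the cell containing $\theta$.

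*The heavy step.* Before this step of round $\ell$, the posterior covariance is at most $B^{1-\ell}I$. The conditional mutual information between $\theta$ and the heavy observations is therefore at most

$$\frac12\,\mathbb E\sum_{i\text{ heavy}}\log\Big(1+\frac{a_i^2}{B^{\ell-1}}\Big)\le\frac{T\log(1+B)}{2B^\ell}\le\frac{H_{\ell-1}}{200R}.$$

The first inequality uses that $\log(1+x)/x$ is decreasing.

Let $\Delta$ be the increase in $\log\pi$ during this step. Its mean is the information gained about $f(\theta)$, so it obeys the same bound. Also $\mathbb Ee^{-\Delta}\le1$, which gives $\mathbb E\Delta_-\le1$. By Markov's inequality,

$$\Pr\{\Delta>H_{\ell-1}/2\}\le\frac{2}{H_{\ell-1}}\Big(\frac{H_{\ell-1}}{200R}+1\Big)\le\frac3{100R}.$$

*The isotropic step.* Let $\ell<R$, and suppose $\pi\le e^{-H_{\ell-1}/2}$ before this step. By Lemma 7, its conditional mean afterwards is at most $e^{-H_{\ell-1}/(6B)}=e^{-2H_\ell}$. Thus $\pi\le e^{-H_\ell}$ afterwards, except with probability $e^{-H_\ell}\le e^{-100R}$.

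*The last round.* Initially $\pi\le e^{-H_0}$ with probability at least $3/4$. By a union bound, $\pi\le e^{-H_{R-1}/2}$ just before the final isotropic step with probability at least $1/2$.

Given the transcript at that time, the output depends on $\theta$ only through the final observation. Apply Lemma 6 to the posterior with $\lambda=B^{R-1}$ and $\Lambda=B^R$, and average over transcripts. Since

$$H_{R-1}/B=12\delta^2/(12c_1)^R\ge\delta^2/c_1,$$

the error probability is at least $(c_0/2)\min\{1,\delta/\sqrt{2c_1}\}>\delta$.

This contradiction shows that (6) fails. As $1+B\le X$, the proposition follows. ∎

### 5.3 Restricted messages reduce to Gaussian measurements

Suppose that, for $\theta$ in the support of $\mu$, every allowed channel has an output law of the form

$$Q_\theta(y)=Q_0(y)\big(1+\langle\phi_y,\theta\rangle\big),\qquad|\langle\phi_y,\theta\rangle|\le\tfrac12,\qquad\sum_yQ_0(y)|\phi_y|^2\le F. \tag{7}$$

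**Lemma 8 (Simulation).** *Under (7), the output of any $R$-round protocol with $m$ users can be simulated by an $R$-round Gaussian protocol of cost at most $CmF\log^2(m/\rho)$. The simulation has total-variation error at most $\rho$ for every $\theta$ in the support.*

## 6 Proof of the main theorem

### 6.1 One message serves every block

**Lemma 9 (Simultaneous queries).** *Partition $[k]$ into blocks, and let $a\in[-1,1]^k$. One round with $n\ge Kw$ users produces estimates of $\sum_{x\in u}a(x)p(x)$ for all blocks $u$. With probability at least $1-2e^{-K}$, the estimate for a given block has squared error at most*

$$\frac{CK\,(p(u)+1/w)}{\kappa^2n}.$$

*Proof.* We use signed hashing, as in Charikar et al. (2002). Put $w'=2^{b-1}$ or $w'=\lfloor e^\varepsilon\rfloor$, according to the restriction. For each user, the server gives every block $u$ an independent uniform bucket $j(u)\in[w']$ and sign $\xi_u$. A user holding $x\in u$ forms the pair consisting of $j(u)$ and a random sign of mean $\xi_ua(x)$.

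Under the $b$-bit restriction she sends this pair, and we put $\kappa'=1$. Under privacy she sends it with probability

$$\kappa'=\frac{e^\varepsilon-1}{e^\varepsilon-1+2w'}\ge\frac\kappa3,$$

and otherwise sends a uniformly random pair. This channel is $\varepsilon$-locally private.

Given a message $(j,\chi)$, the server's estimate for block $u$ is $\xi_u\chi\mathbf 1\{j=j(u)\}/\kappa'$. It is unbiased, because contributions from other blocks vanish on averaging over $\xi_u$. It is bounded by $1/\kappa'$ and has second moment at most $(p(u)+1/w')/\kappa'^2$. Average over users and apply Bernstein's inequality. ∎

### 6.2 The upper bound

Apply Section 4 with $D=k$ and $\theta=p/s$, where

$$K=\lceil CL\rceil,\qquad s=\frac{\alpha}{2k\sqrt{2K}},\qquad B_\ell=\big\lceil\rho_\ell^2(k/\rho^2)^{1/R}\big\rceil.$$

The product of the $B_\ell$ is at least $k$, so a suitable tree exists. Let $\mathcal T_v=[-\sqrt{2K},\sqrt{2K}]^v$ and $\zeta=CkKe^{-K}$. For a large enough constant in $K$, we have $\beta_0\le\min\{\alpha,\rho\}/4$.

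Round $1$ applies Lemma 9 to singleton blocks with $a\equiv1$. A later round applies it $M$ times, once for each position in the lists, to the concatenation of the queries at that position divided by $2\sqrt{2K}$. Missing queries are set to zero. Tame queries give a vector in $[-1,1]^k$, and we abort otherwise.

With $n_\ell$ users per application, with probability at least $1-\zeta$ every level-$\ell$ node has

$$\nu_v^2\le\frac{CK^2(1+B_\ell/w)}{t_\ell^2s^2\kappa^2n_\ell}.$$

Here we used that the masses of the children sum to at most one. Thus (5) holds with

$$n_\ell=\Big\lceil CK^{2\ell+2}\,\frac{k^2}{\alpha^2\kappa^2}\cdot\frac{1+B_\ell/w}{\rho_\ell^2}\Big\rceil\le CK^{2\ell+2}\Psi_R.$$

The total number of users is at most $M\sum_\ell n_\ell\le(CL)^{2R+3}\Psi_R$.

Output the distribution nearest to $s\hat z$ in $\ell_1$, with a fixed rule for ties and aborts. Each run finds $z^*$ except with probability $\rho/2$, which proves (1). If $\hat z-\theta\in\mathcal T_{\rm root}$, the total-variation error is at most $sk\sqrt{2K}=\alpha/2$. The expected error is therefore at most $\alpha/2+\beta_0$, which proves (2).

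### 6.3 The lower bound

Let $D=\lfloor k/2\rfloor$, and let $\mu$ be the standard Gaussian conditioned on $[-1,1]^D$. For a large universal $C_0$, put $a=C_0\alpha$. Taking $\alpha_0$ small ensures $a\le1/2$. Define

$$p_\theta(i,\pm)=\frac{1\pm a\theta_i}{2D}.$$

Then $d_{\rm TV}(p_\theta,p_{\theta'})=a\|\theta-\theta'\|_1/(2D)$. For any output $q$, the basin $\{\theta:d_{\rm TV}(q,p_\theta)\le100\alpha\}$ lies in an $\ell_1$ ball of radius $400D/C_0$. The density of $\mu$ is at most one, so

$$\mu(\text{basin of }q)\le(800e/C_0)^D\le e^{-D}/2. \tag{8}$$

*Canonical outputs.* Round the protocol's output to a finite $\alpha$-net. This preserves (1) and leaves the expected loss at most $2\alpha$. By Markov's inequality, some seed has disagreement probability at most $3\rho$ and expected loss at most $6\alpha$, both averaged over $\mu$. Fix this seed, and let $f(\theta)$ be the most likely output.

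The largest atom of a distribution is at least its collision probability. Hence the protocol outputs $f(\theta)$ with probability at least $1-3\rho$. It follows that $\theta$ lies outside the basin of $f(\theta)$ with probability at most $3\rho+0.06\le1/8$. By (8), a cell of mass greater than $e^{-D}$ has at least half its mass outside its basin. Such cells have total mass at most $1/4$, so $f$ is $D$-fine.

*Channels.* For a channel $W$, put $\partial_iW(y)=W(y\mid i,+)-W(y\mid i,-)$. The output law has the form (7), with

$$\phi_{y,i}=\frac{a\,\partial_iW(y)}{2DQ_0(y)},\qquad|\langle\phi_y,\theta\rangle|\le a.$$

For a $b$-bit channel, $|\partial_iW(y)|\le1$ and $\sum_i|\partial_iW(y)|\le2DQ_0(y)$. For a private channel, $|\partial_iW(y)|\le(e^\varepsilon-1)Q_0(y)$ and $\sum_i|\partial_iW(y)|\le2D\kappa Q_0(y)$. In both cases we may take

$$F=\frac{a^2w\kappa^2}{2D}. \tag{9}$$

We also have, for every $x\in\mathbb R^D$,

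$$\sum_yQ_0(y)\langle\phi_y,x\rangle^2\le\frac{Ca^2\kappa^2|x|^2}{D}. \tag{10}$$

For privacy with $\varepsilon\le1$, this follows from (9). In the other cases $\kappa\ge1/2$. Then (10) follows from Jensen's inequality, since $\langle\phi_y,x\rangle$ is the conditional mean of $\pm ax_i$ given $y$ when $(i,\pm)\sim p_0$.

*Any number of rounds.* Bounding relative entropy by $\chi^2$ gives

$$D_{\rm KL}(Q_\theta\|Q_{\theta'})\le2\sum_yQ_0(y)\langle\phi_y,\theta-\theta'\rangle^2.$$

By (10), the chain rule and Pinsker's inequality, Lemma 6 applies to the protocol's output with $\lambda=1$ and $\Lambda=Cma^2\kappa^2/D$. It yields $3\rho\ge c\min\{1,\sqrt{D/\Lambda}\}$. For small $\rho_0$ this means

$$m\ge\frac{ck^2}{\alpha^2\kappa^2\rho^2}. \tag{11}$$

*At most $R$ rounds.* Put $\delta=4\rho$ and $X=(D/\delta^2)^{1/R}$. If $X\le\delta^{-2}$, the first term of $\Psi_R$ dominates up to a constant, and (11) suffices.

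Otherwise, Lemma 8 gives a Gaussian protocol that outputs $f(\theta)$ with probability at least $1-\delta$. Proposition 5 implies

$$CmF\log^2(m/\rho)\ge c^R\,\frac{DX}{\log X}. \tag{12}$$

We may assume $m\le\Psi_R$, and then both logarithms are $O(L)$. Substituting (9) gives

$$m\ge c^RL^{-3}\,\frac{k^2}{\alpha^2\kappa^2w}\Big(\frac k{\rho^2}\Big)^{1/R}.$$

Together with (11), this proves Theorem 1. ∎

## 7 Discussion

Replicability and restricted messages impose different demands. Replicability needs precision $k$ times the ordinary level, and the partition of Section 4 confines this need to a few directions. One-bit messages divide the total precision by $k$, but allow it to be concentrated on a few directions. The protocol must first learn which directions matter, and Theorem 1 measures how quickly it can do so.

Several questions remain. With unlimited rounds our one-bit bounds differ by a factor $\exp(O(\sqrt{\log k\log\log k}))$, and we do not know whether $\widetilde O(k^2)$ messages suffice. For tomography with a fixed number $R\ge2$ of rounds, the exponent lies between $4$ and $4+1/R$. Our lower bounds assume that each user speaks once. Finally, the search enumerates products of lists, so we make no claim of polynomial running time.

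## A Full proof of the search guarantee

Fix $\theta$. List the candidates at $v$ in decreasing order of score as $c_{v,1},c_{v,2},\dots$. Unfolding the root winner $c^*$ gives a component $c_v^*$ at every internal node.

### A.1 The law of the candidates

**Lemma 10.** *The ordering above exists almost surely, and the following hold.*

1. *Given the lower levels, $g(c_{v,j})=\log(\Gamma_{v,j}/\Gamma_{v,1})$, where $\Gamma_{v,1}<\Gamma_{v,2}<\cdots$ is a unit-rate Poisson process. The marks are independent of $\Gamma_v$ and i.i.d. with a law $P_v$. At level $1$, $P_v=N(\theta_v,I)$. At higher levels, $P_v$ is a product over the children $u$, and its factor at $u$ gives $c_{u,j}$ probability proportional to $\Gamma_{u,j}^{-K}$.*
2. *For every $v$ and $j$, $z(c_{v,j})\sim N(\theta_v,I)$.*
3. *For every $v$, $\Pr\{g(c_v^*)>1\}\le e^{1-K}$.*

*Proof.* The score of a level-$\ell$ candidate is $t_\ell\log(U(\omega)/\tau)$, where

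$$U(\omega)=e^{\langle\omega,\theta_v\rangle}\quad(\ell=1),\qquad U(\omega)=\prod_ue^{S(c_u)/t_\ell}\quad(\ell\ge2).$$

Let $Z_v$ be the integral of $U$ against the mark intensity. If $Z_v$ is finite, let $P_v$ have density $U/Z_v$ with respect to that intensity. The substitution $\Gamma=\tau Z_v/U(\omega)$ turns $\mathcal C_v$ into a Poisson process with intensity $P_v(d\omega)\,d\Gamma$. The score becomes $t_\ell\log(Z_v/\Gamma)$.

At level $1$, $Z_v$ is finite and $P_v=N(\theta_v,I)$. At a higher level, induction and $t_{\ell-1}=Kt_\ell$ give

$$e^{S(c_{u,j})/t_\ell}=(Z_u/\Gamma_{u,j})^K.$$

This is summable in $j$, because $\Gamma_{u,j}/j\to1$ and $K\ge2$. Part 1 follows.

Record each mark above level $1$ as a tuple of ranks. By part 1, the joint law can be generated by first drawing all the processes $\Gamma_v$ independently and then drawing all the marks independently from their laws $P_v$.

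Condition on the $\Gamma_v$, and unfold a candidate of fixed rank. The ranks selected at any level depend only on marks at higher levels. The marks of the selected candidates at that level are therefore independent, with laws $P_v$. At level $1$ this proves part 2.

The same reasoning shows that, below the root, $c_v^*=c_{v,j}$ with conditional probability

$$\frac{\Gamma_{v,j}^{-K}}{\sum_i\Gamma_{v,i}^{-K}}\le e^{-Kg(c_{v,j})}.$$

Given $\Gamma_{v,1}$, the positive gaps form a Poisson process with intensity $\Gamma_{v,1}e^g\,dg$. Since $\mathbb E\Gamma_{v,1}=1$, every nonnegative function $\psi$ satisfies

$$\mathbb E\sum_{j\ge2}\psi\big(g(c_{v,j})\big)=\int_0^\infty\psi(g)e^g\,dg. \tag{13}$$

The probability in part 3 is thus at most $\int_1^\infty e^{(1-K)g}dg\le e^{1-K}$. At the root it is zero. ∎

### A.2 Errors perturb the scores mildly

Suppose the search reaches round $\ell$, and let $v$ be a node at that level. Condition on the candidates below level $\ell$ and on all answers through round $\ell$. These answers were obtained without consulting level $\ell$, so part 1 of Lemma 10 still describes $\mathcal C_v$.

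Set $e(c)=0$ for unlisted candidates, and define

$$\mathcal E(\omega)=\langle\omega,\hat\theta_v-\theta_v\rangle\quad(\ell=1),\qquad\mathcal E(\omega)=t_\ell^{-1}\sum_ue(c_u)\quad(\ell\ge2).$$

Subtract a constant so that $\mathcal E$ has mean zero under $P_v$. For eligible candidates,

$$\hat S(c)/t_\ell=\mathcal E(\omega)-g(c)+\text{a constant depending on }v. \tag{14}$$

Under $P_v$,

$$\mathbb Ee^{x\mathcal E}\le e^{x^2\nu_v^2/2}\qquad(x\in\mathbb R).$$

At level $1$ this is the Gaussian moment formula. At higher levels it follows from Hoeffding's lemma, because $P_v$ is a product measure.

Assume (5) holds at $v$. Then $P_v\{|\mathcal E|>x\}\le2e^{-Kx^2}$. By (13) and $(1+g/2)^2\ge1+g$, all candidates at $v$ satisfy

$$|\mathcal E(\omega)|\le1+g(c)/2, \tag{15}$$

except with probability at most

$$2e^{-K}\Big(1+\int_0^\infty e^{(1-K)g}dg\Big)\le4e^{-K}.$$

We also need the chance that the best candidate loses its place. Let $\Delta$ be the difference of two independent copies of $\mathcal E$. By (13), the probability that some $c_{v,j}$ with $j\ge2$ ties or beats $c_{v,1}$ on the right side of (14) is at most

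$$\int_0^\infty e^g\Pr\{\Delta\ge g\}\,dg=\mathbb E(e^\Delta-1)_+\le\sqrt{e^{4\nu_v^2}-1}\le3\nu_v. \tag{16}$$

The first inequality uses Cauchy–Schwarz and $\mathbb Ee^\Delta\ge1$. The second holds whenever $\nu_v\le1/4$.

### A.3 The lists contain the winner

Discard the following events, over all internal nodes and rounds.

1. The gap of $c_v^*$ exceeds $1$. This has probability at most $e^{1-K}$.
2. More than $M$ candidates at $v$ have gap at most $15$. Since $\Gamma_{v,1}/\Gamma_{v,M+1}$ has the $\mathrm{Beta}(1,M)$ law, this has probability $(1-e^{-15})^M\le e^{-K}$.
3. Some $j\le M$ has $z(c_{v,j})-\theta_v\notin\mathcal T_v$. By Lemma 10, this has probability at most $M\zeta$.
4. Round $1$, or a later round reached with tame queries, violates (5). This has probability at most $\zeta$.
5. The search reaches $v$ and (5) holds there, but (15) fails. This has probability at most $4e^{-K}$.

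There are at most $DR$ internal nodes, so the discarded probability is at most $\beta_0=CDRK\zeta$. Outside these events we prove, by induction on the level, that

$$c_v^*\in\mathcal L_v\subseteq\{c:g(c)\le15\}. \tag{17}$$

Suppose (17) holds below level $\ell$. By items 2 and 3, the search has not aborted and its queries are tame. Hence (5) and (15) hold at level $\ell$. The candidate $c_v^*$ is eligible, since its components are listed.

Ignore the constant in (14). An eligible candidate of gap $g$ has normalized estimated score between $-1-3g/2$ and $1-g/2$. So every such score is at most $1$, and that of $c_v^*$ is at least $-5/2$. It follows that $c_v^*$ is listed. Every listed candidate has score at least $-13/2$, and hence gap at most $15$. This proves (17).

At the root, (17) and items 2 and 3 give $\hat z-\theta\in\mathcal T_{\rm root}$. Since $c^*$ is eligible, $\hat z\ne z^*$ requires the event bounded in (16). By (5), this adds probability at most $3\rho/\sqrt{200}<\rho/4$. This proves Proposition 4. ∎

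## B The lower-bound lemmas

### B.1 Proof of Lemma 6

Let $\delta$ be the error probability, and work within the support of $\mu$. Define

$$E_y=\{\theta:f(\theta)=y,\ h(y\mid\theta)\ge3/4\}.$$

By Markov's inequality these sets have total mass at least $1-4\delta$. Put $r=1/(4\sqrt\Lambda)$. On $(E_y)_r$ we have $h(y\mid\theta)>1/2$, so these neighborhoods are pairwise disjoint.

Suppose $0<\mu(E_y)\le e^{-H}$, and write $\mu(E_y)=\Phi(-x)$. Since $H\ge2$, we have $x\ge c\sqrt H$. The derivative of $\log\Phi$ at $-t$ is at least $t$ for $t>0$. By (4),

$$\frac{\mu((E_y)_r)}{\mu(E_y)}\ge\exp\Big(\frac x2\min\Big\{r\sqrt\lambda,\frac x2\Big\}\Big)\ge1+\gamma,\qquad\gamma=c\min\{1,\sqrt{H\lambda/\Lambda}\}\le1.$$

The sets $E_y$ that come from cells of mass at most $e^{-H}$ have total mass at least $\eta-4\delta$. Disjointness gives

$$1\ge1-4\delta+\gamma(\eta-4\delta).$$

Hence $\delta\ge\gamma\eta/8$. ∎

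### B.2 Proof of Lemma 7

Observe $Y_t=t\theta+W_t$ for $0\le t\le\Lambda$, where $W$ is a Brownian motion. The posterior $\mu_t$ is proportional to $e^{\langle Y_t,\theta\rangle-t|\theta|^2/2}\mu(d\theta)$. It is $(\lambda+t)$-strongly log-concave, and $\mu_\Lambda$ is the posterior given $Y=Y_\Lambda/\sqrt\Lambda$.

Put $\pi_t=\mu_t(E)$, and let $v_t$ be the mean of $\mu_t(\cdot\mid E)$ minus the mean of $\mu_t$. The filtering equation is

$$d\pi_t=\pi_t\langle v_t,d\widetilde W_t\rangle,$$

where $\widetilde W$ is the innovation Brownian motion. Jensen's inequality and (4) give $\pi_te^{\langle x,v_t\rangle}\le e^{|x|^2/(2(\lambda+t))}$ for every $x$. Taking $x=(\lambda+t)v_t$ yields

$$|v_t|^2\le\frac{2\log(1/\pi_t)}{\lambda+t}.$$

Define $q_t$ by $1-1/q_t=(\lambda+t)/(2(\lambda+\Lambda))$, so that $q_t'=q_t(q_t-1)/(\lambda+t)$. By Itô's formula, the drift of $\pi_t^{q_t}$ is

$$\pi_t^{q_t}\Big(q_t'\log\pi_t+\frac{q_t(q_t-1)}2|v_t|^2\Big)\le0.$$

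The process is bounded, so it is a supermartingale. Since $q_\Lambda=2$ and $q_0=1+\lambda/(\lambda+2\Lambda)$,

$$\mathbb E[\pi_\Lambda\mid\theta\in E]=\frac{\mathbb E\pi_\Lambda^2}{\mu(E)}\le\mu(E)^{\lambda/(\lambda+2\Lambda)}.\qquad∎$$

### B.3 Proof of Lemma 8

Let $N=\lceil C\log(m/\rho)\rceil$. To simulate one user, draw proposals $y_1,\dots,y_N$ independently from $Q_0$. For each proposal, measure along the row $\sqrt N\phi_{y_j}$ to obtain

$$V_j=\langle\phi_{y_j},\theta\rangle+G_j/\sqrt N,\qquad G_j\sim N(0,1).$$

Accept $y_j$ with probability $(1+V_j)/2$, clipped to $[0,1]$. Return the first accepted proposal, or an arbitrary message if there is none.

Suppose the acceptance probability were exactly $(1+\langle\phi_{y_j},\theta\rangle)/2$. Then each proposal would be accepted with probability $1/2$, and an accepted proposal would have law $Q_\theta$. Clipping changes each acceptance probability by at most

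$$\tfrac12\,\mathbb E\big(|G_j|/\sqrt N-\tfrac12\big)_+\le e^{-N/8}.$$

Coupling the users in order, the total simulation error is at most $m(2^{-N}+Ne^{-N/8})\le\rho$.

All proposals for a round can be drawn before any of its measurements, so the number of rounds is unchanged. The expected cost per user is at most $N^2F$. ∎

## C Quantum state tomography

We prove Theorem 2. Trace distance is $\frac12\|\cdot\|_1$.

### C.1 Upper bounds

Embedding the state in a space of dimension less than $2d$, we may assume that $d$ is a power of two. Let $E_1,\dots,E_D$, with $D=d^2$, be the Pauli matrices divided by $\sqrt d$. They are orthonormal and satisfy $E_i^2=I/d$. Write $O(z)=\sum_iz_iE_i$, and represent the unknown state as $\sigma=sO(\theta)$. The output will be the state on the original space nearest to $sO(\hat z)$ in trace norm. Its trace distance from $\sigma$ is at most $s\|O(\hat z-\theta)\|_1$.

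For part 2, take $K=\lceil CL\rceil$, $\zeta=CDKe^{-K}$ and

$$s=\frac{\alpha}{2d\sqrt{2Kd}},\qquad\mathcal T_v=\big\{z\in\mathbb R^v:\|O(z)\|_{\rm op}\le\sqrt{2K|v|/d}\big\},$$

where $|v|$ is the number of coordinates in $v$. For standard Gaussian $z$, the matrix Gaussian series inequality (Tropp, 2012) states that

$$\Pr\{\|O(z)\|_{\rm op}\ge x\}\le2d\exp\Big(-\frac{x^2}{2\|\sum_{i\in v}E_i^2\|_{\rm op}}\Big).$$

Thus $\mathcal T_v$ has measure at least $1-2de^{-K}$. If $\hat z-\theta\in\mathcal T_{\rm root}$, the trace distance is at most $\alpha/2$.

Put $b_\ell=\lceil\rho_\ell^2(d/\rho^2)^{1/R}\rceil$. Use the branching factors $B_1=db_1$ and $B_\ell=b_\ell$ for $\ell\ge2$. Their product is at least $d^2$.

The nonidentity Pauli matrices split into $d+1$ commuting classes (Bandyopadhyay et al., 2002). In round $1$, measure each class on $\lceil n_1/d\rceil$ copies. By Hoeffding's inequality, each $\operatorname{tr}(\sigma E_i)$ is estimated with squared error at most $CK/n_1$, except with probability $2e^{-K}$.

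In round $\ell\ge2$, answer a query $a$ at node $u$ by measuring the observable $O(a)$ on $\lceil n_\ell|u|/D\rceil$ copies. A tame query has $\|O(a)\|_{\rm op}^2\le8K|u|/d$. The squared error in $\operatorname{tr}(\sigma O(a))$ is therefore at most $CK^2d/n_\ell$, except with probability $2e^{-K}$. The round uses at most $M(n_\ell+D)$ copies.

In every round, with probability at least $1-\zeta$,

$$\nu_v^2\le\frac{CK^2d\,b_\ell}{t_\ell^2s^2n_\ell}.$$

So (5) holds with $n_\ell=\lceil CK^{2\ell+2}d^4b_\ell/(\alpha^2\rho_\ell^2)\rceil$. Proposition 4 now gives part 2, as in Section 6.2.

For the upper bound in part 1, use a tree of depth one with $s=c\alpha/d^{3/2}$, and return the maximizer of $\hat S$ without any abort. The collective estimator of O'Donnell and Wright (2016) satisfies $\mathbb E\|\hat\sigma-\sigma\|_F^2\le4d/m$. With $m=\lceil Cd^4/(\alpha^2\rho^2)\rceil$, this gives $\mathbb E|\hat\theta-\theta|\le\rho/8$.

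By (16), and trivially when $|\hat\theta-\theta|>1/4$, the conditional probability that $\hat z\ne z^*$ is at most $4|\hat\theta-\theta|$. This proves replicability. Given $\hat\theta$, Lemma 10 shows that $\hat z\sim N(\hat\theta,I)$. The expected trace distance is therefore at most $s\sqrt d\,(d+1)\le\alpha$.

### C.2 Lower bounds

Now let $D=d^2-1$, and define $O(\theta)$ using an orthonormal basis of the traceless Hermitian matrices. For a universal $C_1$, the convex set $\{\|O(\theta)\|_{\rm op}\le C_1\sqrt d\}$ has standard Gaussian measure at least $1/2$, by the usual norm bound for Gaussian matrices. Let $\mu$ be the Gaussian conditioned on this set, and put

$$\sigma_\theta=\frac1d\Big(I+\frac{a\,O(\theta)}{C_1\sqrt d}\Big),\qquad a=C_0\alpha\le\frac12.$$

If $\sigma_\theta$ and $\sigma_{\theta'}$ are both within trace distance $100\alpha$ of one output, then

$$|\theta-\theta'|^2\le\|O(\theta-\theta')\|_1\|O(\theta-\theta')\|_{\rm op}\le\frac{800C_1^2d^2}{C_0}.$$

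A Euclidean ball of radius $r\sqrt D$ has Gaussian measure at most $(\sqrt e\,r)^D$. For large $C_0$, every basin therefore has mass at most $e^{-D}/2$. As in Section 6.3, there are a seed and a $D$-fine function $f$ such that the protocol outputs $f(\theta)$ with probability at least $1-3\rho$.

*Collective measurements.* For any two states,

$$\sigma-\sigma'=\sqrt\sigma\,(\sqrt\sigma-\sqrt{\sigma'})+(\sqrt\sigma-\sqrt{\sigma'})\sqrt{\sigma'}.$$

Cauchy–Schwarz gives $\frac12\|\sigma-\sigma'\|_1\le\|\sqrt\sigma-\sqrt{\sigma'}\|_F$. If both states are at least $I/(2d)$, pairing the identity with $\sqrt\sigma-\sqrt{\sigma'}$ gives

$$\|\sqrt\sigma-\sqrt{\sigma'}\|_F\le\sqrt{d/2}\,\|\sigma-\sigma'\|_F.$$

The affinity $\operatorname{tr}(\sqrt\sigma\sqrt{\sigma'})$ is multiplicative under tensor products. Hence

$$\tfrac12\|\sigma_\theta^{\otimes m}-\sigma_{\theta'}^{\otimes m}\|_1\le\sqrt{md/2}\,\|\sigma_\theta-\sigma_{\theta'}\|_F\le\frac{Ca\sqrt m}{d}|\theta-\theta'|.$$

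Lemma 6 applies with $\lambda=1$ and $\Lambda=Ca^2m/d^2$. It gives $\Lambda\ge cD/\rho^2$, which is the lower bound in part 1.

*One round of single-copy measurements.* A POVM $\{\Pi_y\}$ satisfies (7) with

$$Q_0(y)=\frac{\operatorname{tr}\Pi_y}d,\qquad\langle\phi_y,\theta\rangle=\frac{a\operatorname{tr}(\Pi_yO(\theta))}{C_1\sqrt d\,\operatorname{tr}\Pi_y}.$$

Since $\|\Pi_y\|_F\le\operatorname{tr}\Pi_y$, we may take $F=a^2/(C_1^2d)$. Equation (12), with $R=1$ and $X=D/(16\rho^2)$, gives

$$m\log^2(m/\rho)\ge\frac{cd^5}{\alpha^2\rho^2L}.$$

We may assume $m\le d^5/(\alpha^2\rho^2)$, so the remaining logarithm is $O(L)$. This proves part 3. ∎

## D Means and statistical queries

We prove Theorem 3. Let $x$ denote a sample, and put

$$K=\lceil CL^2\rceil,\qquad s=\frac{\alpha}{\sqrt{2KD}},\qquad\theta=\frac{\mathbb Ex}s,\qquad B_\ell=\big\lceil\rho_\ell^2(D/\rho^2)^{1/R}\big\rceil.$$

Let $\mathcal T_v$ consist of the vectors $z\in\mathbb R^v$ satisfying

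$$\|z\|_\infty\le\sqrt{2K},\qquad\Pr_x\big\{|\langle z,x_v\rangle|>2\sqrt K\,|x_v|\big\}\le e^{-K}.$$

For standard Gaussian $z$, the probability in the second condition has mean at most $2e^{-2K}$. By Markov's inequality, $\mathcal T_v$ has measure at least $1-4De^{-K}$. Take $\zeta=CDKe^{-K}$.

Given one query $a_u$ per block, write $V_u=\langle a_u,x_u\rangle$. In round $1$ the blocks are singletons and $a_u=1$. For each user the server draws independent signs $\xi_u$. The user clips $\sum_u\xi_uV_u/(6K)$ to $[-1,1]$, multiplies it by $\tanh(\varepsilon/2)$, and sends a random sign with that mean. This one-bit channel is $\varepsilon$-locally private. The server multiplies the message by $6K\xi_u/\tanh(\varepsilon/2)$. Without clipping, the result would be unbiased for $\mathbb EV_u$.

For tame queries, and in round $1$, we have $\sum_uV_u^2\le16K$ except with probability $2De^{-K}$. By Hoeffding's inequality over the signs, clipping occurs with probability at most $4De^{-K}$. The unclipped sum $\sum_u\xi_uV_u$ never exceeds $2\sqrt{2KD}$ in absolute value. The bias is therefore at most $CD^{3/2}\sqrt Ke^{-K}$.

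Averaging over $n_\ell$ users leaves a random error whose square is at most $CK^3/(\varepsilon^2n_\ell)$, except with probability $2e^{-K}$. Repeat for each of the $M$ list positions. With probability at least $1-\zeta$,

$$\nu_v^2\le\frac{C}{t_\ell^2s^2}\Big(\frac{K^3B_\ell}{\varepsilon^2n_\ell}+D^4Ke^{-2K}\Big).$$

Since $R\le L$ and $K=\lceil CL^2\rceil$, the second term contributes at most $\rho^2/(200K)$. So (5) holds with

$$n_\ell=\Big\lceil\frac{CK^{2\ell+3}DB_\ell}{\alpha^2\varepsilon^2\rho_\ell^2}\Big\rceil,$$

and $M\sum_\ell n_\ell$ is within the claimed bound.

Finally, $\beta_0\le\min\{\beta,\rho/4\}$. By Proposition 4, the output $s\hat z$ is $\rho$-replicable and has $\ell_\infty$ error at most $s\sqrt{2K}=\alpha/\sqrt D$ with probability at least $1-\beta$. For $D$ statistical queries with values in $[-1,1]$, apply this result to the vector of query values divided by $\sqrt D$. ∎
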